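# ADAM UNDER BOUNDED VARIANCE: A SHORT PROOF OF POLYLOGARITHMIC CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proved that unclipped Adam with second moment memory of order $\sqrt T$ has average squared gradient norm $\mathcal O(\mathrm{polylog}(1/\delta)/\sqrt T)$ with probability $1-\delta$ under bounded noise variance. Tuning to $\delta$ improves the bound to $\mathcal O(\min\{1,\sqrt{\log(e/\delta)/T}\})$. We derive both theorems from five short lemmas. The algorithm, assumptions, parameter rules, and dependence on the offset are unchanged, and the explicit constant is smaller. The proof follows the point at which Adam would come to rest if all later gradients vanished. The bias of this point's motion has a bound that telescopes along every path. One supermartingale, built from the accumulator and a discounted forecast of the squared gradient, then removes the preconditioner. For the tuning that does not use $\delta$, the argument also lowers the squared logarithm to a single logarithm when $\log(1/\delta)=\mathcal O(T^{1/4})$.

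## 1 INTRODUCTION

A bound on the noise variance allows occasional very large stochastic gradients. Adam (Kingma & Ba, 2015) takes a bounded step on such a sample, but stores its square and then moves slowly until that square is forgotten. A high-probability guarantee has to account for this lost time.

Jin et al. (2026a) bound the gradient energy weighted by Adam's step sizes by a power of $\log(1/\delta)$. With $\beta_2=1-1/T$, removing the weights costs a factor $\delta^{-1/2}$, and Jin et al. (2026b) show that this loss can occur. Anonymous (2026), called the *source paper* below, avoids it by taking $1-\beta_2\asymp T^{-1/2}$.

To our knowledge, the source paper contains the only earlier proof of this result. It uses fifteen lemmas and more than twenty-five pages. Each coordinate's history is cut into intervals on which the accumulator is large. A potential with a capped displacement and a logarithmic reserve controls each interval, and the estimates are joined along stopping times. This raises a question:

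*Can the preconditioner be removed without decomposing the trajectory?*

It can. The future cost of a large accumulator is its size times the discounted sum of future squared gradients, with discount factor $\beta_2$. The conditional expectation of this sum satisfies an exact recursion that matches the decay of the accumulator. Their product therefore serves as a potential for the whole run and for all coordinates together.

**Contribution.** We give a self-contained proof of Theorems B.1 and B.2 of the source paper, which are the formal versions of its Theorems 1 and 2. It covers every $\beta_1\in[0,1)$, $\epsilon>0$, $T\ge1$, and $0<\delta<1$, with the original parameter values. Probability is lost only in two applications of Markov's inequality, and no concentration theorem is quoted. Appendix A identifies the ideas taken from earlier work.

## 2 Preliminaries

The goal is to minimize a differentiable $f:\mathbb R^d\to\mathbb R$ from a deterministic point $\mathbf x_0$. Given a filtration $(\mathscr F_t)_{t\ge-1}$, the oracle's answer $g_t$ at $\mathbf x_t$ is $\mathscr F_t$-measurable. We abbreviate $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_{t-1}]$.

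### 2.1 Adaptive moment estimation (Adam)

Products, quotients, scalar functions, and inequalities are applied to vectors one coordinate at a time. The norm $\|\cdot\|$ is Euclidean.

**Algorithm 1 (Adam).** Start with $M_{-1}=0$ and $V_{-1}=v\mathbf 1$. For $t=0,\dots,T-1$, set

$$M_t=\beta_1M_{t-1}+(1-\beta_1)g_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)g_t^2,\qquad \mathbf x_{t+1}=\mathbf x_t-\frac{\gamma M_t}{\sqrt{V_t}+\epsilon}.$$

### 2.2 Technical assumptions

**Assumption 1 (Lower bound).** $f\ge f_\star$ for some $f_\star\in\mathbb R$.

**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz, with $L>0$.

**Assumption 3 (Conditional variance).** Almost surely, $\mathbb E_tg_t=\nabla f(\mathbf x_t)$ and $\mathbb E_t\|g_t-\nabla f(\mathbf x_t)\|^2\le\sigma^2$.

**Stationarity and notation.** Let $\Delta_0>0$ be an upper bound on $f(\mathbf x_0)-f_\star$, and put

$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\|\nabla f(\mathbf x_t)\|^2,\qquad \Lambda_\delta=\log\frac{128d}{\delta}.$$

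Constants hidden by $\mathcal O$ and $\asymp$ depend only on $d,L,\Delta_0,\sigma,\beta_1,v,\epsilon$.

## 3 Main results

Assumptions 1 to 3 are in force throughout. Section B.2 states the results with explicit constants.

### 3.1 One estimate for both tunings

Both parameter rules of the source paper belong to the family

$$1-\beta_2\asymp n/T,\qquad \gamma\asymp1/n,\qquad \sqrt T\le n\le T. \tag{1}$$

**Proposition 1 (Common estimate, informal).** *Use (1), suppose $\Lambda_\delta\le n$, and let $p=1+\Lambda_\delta^2T/n^3$. With probability at least $1-\delta$,*

$$\mathcal G_T=\mathcal O\!\left(p^{3/2}\,\frac nT+p\,\frac{\Lambda_\delta}{n}\right).$$

The factor $p$ measures how high the objective can rise. The first term comes from descent, and the second is the cost of forgetting large samples.

### 3.2 Convergence rate of Adam

**Theorem 1 (Parameters independent of $\delta$, informal).** *Take $n=\sqrt T$. For all $T$ and $\delta$, with probability at least $1-\delta$, $\mathcal G_T=\mathcal O(\Lambda_\delta^4/\sqrt T)$. When $\Lambda_\delta\le\sqrt T$, the bound improves to*

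$$\mathcal G_T=\mathcal O\!\left(\frac{\Lambda_\delta}{\sqrt T}+\frac{\Lambda_\delta^3}{T}\right)=\mathcal O\!\left(\frac{\Lambda_\delta^2}{\sqrt T}\right).$$

### 3.3 Convergence rate for a prescribed confidence

**Theorem 2 (Parameters depending on $\delta$, informal).** *Take $n=\sqrt{T\min\{\Lambda_\delta,T\}}$. For all $T$ and $\delta$, with probability at least $1-\delta$,*

$$\mathcal G_T=\mathcal O\big(\min\{1,\sqrt{\Lambda_\delta/T}\}\big).$$

### 3.4 Comparison with the original proof

Both theorems are due to the source paper, apart from the refinement $\Lambda_\delta/\sqrt T+\Lambda_\delta^3/T$. The proofs differ as follows.

| Task | Source paper | This paper |
|---|---|---|
| Momentum | Auxiliary sequence with two corrections | Resting point with one correction |
| Normalization bias | High-probability bounds on two normalized energies and a compensator | One variance identity and a pathwise telescoping sum |
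| Localization | Maximal martingale inequality with a variance cutoff | One exponential moment |
| Motion of the gradient | Capped displacement and logarithmic reserve | One linear recursion in mean square |
| Removing the preconditioner | Intervals for each coordinate, entry charges, and stopping time blocks | One supermartingale |

## 4 PROOF SKETCH

**Step 1 (The resting point).** Let $\mathbf y_t$ be the limit of Adam's iterates if $g_t,g_{t+1},\dots$ were all zero. It moves by $-w_tg_t$ plus one correction, where $w_t$ is an effective step size. Let $\tilde w_t\ge w_t$ be the step size that a zero sample would have produced. The drops $\tilde w_t-w_t$ control the correction, and their sum has a deterministic bound (Lemma B.1).

**Step 2 (Bias).** We compare $w_t$ with its conditional mean $\bar w_t$. The normalization bias and the momentum correction are handled together by the identity

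$$\mathbb E_t\big[(w_t-\bar w_t)^2+w_t(\tilde w_t-w_t)\big]=\bar w_t(\tilde w_t-\bar w_t).$$

Both errors are thus charged to the drops from Step 1 (Lemma B.2).

**Step 3 (Descent).** Stop when the objective gap at $\mathbf y_t$ exceeds a height $H$. The descent term absorbs the variance of the objective increment. An exponential moment shows that, with high probability, the run is not stopped and its preconditioned energy is $\mathcal O(H)$ (Lemma B.3).

**Step 4 (Forecast and conversion).** Let $X_t$ be the stopped squared gradient at $\mathbf y_t$, and let $Y_t=(1-\beta_2)\mathbb E_t\sum_k\beta_2^kX_{t+k}$. The step size is small relative to $1-\beta_2$, so $Y_t$ is at most $3X_t$ plus a small error (Lemma B.4). If $U_t$ is a scalar accumulator dominating $V_{t-1}$, the drift of $U_tY_t$ contains the term $-(1-\beta_2)U_tX_t$. This term pays for the gradients at times when the denominator is large (Lemma B.5).

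**Step 5 (The two rates).** Steps 3 and 4 give Proposition 1. A bound on the length of each step covers the case $\Lambda_\delta>n$.

## 5 Related work

Zou et al. (2019), Défossez et al. (2022), and Wang et al. (2023a) bound Adam's gradients in expectation. Logarithmic confidence was previously obtained under light-tailed noise (Li et al., 2023; Hong & Lin, 2024) or with clipping (Chezhegov et al., 2025). For $\beta_2=1-1/T$, Jin et al. (2026a;b) study the confidence dependence under second moment assumptions, and Jin et al. (2026c) find sharp expected rates under heavier tails. These results do not give Theorems 1 and 2.

## 6 Conclusion

The confidence guarantees for Adam with short memory rest on two facts. The drops in the effective step size telescope, and the accumulator forgets faster than the mean squared gradient can grow. Each fact leads to one exponential moment bound, and the two bounds give both rates.

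## REPRODUCIBILITY STATEMENT

Appendix B contains the complete argument and uses no lemma of the source paper.

## AI USE STATEMENT

An AI model produced the proofs and the text. The proofs have not been formally verified.

## A Extended related work

### A.1 Ideas retained from the source paper

We keep the source paper's tuning, its stopping at an objective height, and its pathwise treatment of very small $\delta$. We also keep the plan of first bounding a preconditioned energy and then removing the weights, which it shares with Jin et al. (2026a). Li et al. (2023) used localization by stopping for Adam earlier.

The closest precedent for our Lemma B.5 is Lemma B.13 of the source paper. It multiplies an exponential reward by a potential affine in the accumulator, within a single interval. Our Lemma B.4 uses the same separation of time scales as its Lemma B.12. The new step is to put the forecast $Y_t$ in the potential, which removes the need for intervals.

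### A.2 Other ingredients

For $\epsilon=0$, the resting point reduces to the auxiliary sequence with ratio $\beta_1/\sqrt{\beta_2}$ of Wang et al. (2023a); see also Zou et al. (2019). Wang et al. (2023b) charge AdaGrad's bias to telescoping inverse denominators. The identity in Step 2 is the one behind the variance bound of Bhatia & Davis (2000). The negative correlation between step size and squared sample is Chebyshev's association inequality, used for RMSProp by Dereich & Jentzen (2026, Lemma 5.1).

The exponential moment in Lemma B.3 is the standard argument for inequalities of Freedman type (Freedman, 1975; Beygelzimer et al., 2011). Using conditional discounted sums in a potential is an idea from the perturbed Lyapunov function method (Kushner & Yin, 2003).

## B Proofs of Lemmas and Theorems

### B.1 Proof framework

Lemmas B.1 and B.2 describe one step of the algorithm. They give the descent estimate in Lemma B.3 and the forecast estimate in Lemma B.4. The forecast estimate gives the conversion in Lemma B.5. Section B.5 combines descent with conversion and substitutes the two tunings.

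### B.2 Formal statements

Fix $\beta_1\in[0,1)$, $\epsilon>0$, and an integer $T\ge1$. Write

$$\alpha=1-\beta_2,\qquad \mu=\frac1{1-\beta_1},\qquad \mathcal E=1+\frac{\epsilon}{\sqrt{L\Delta_0}}+\frac{\sqrt{L\Delta_0}}{\epsilon}.$$

For real numbers $n\in[\sqrt T,T]$ and $0<\eta\le2^{-10}/(d\mu)$, consider the rule

$$\alpha=\frac{1-\beta_1^2}{4}\cdot\frac nT,\qquad \gamma=\frac{\eta\min\{\epsilon,\sqrt{L\Delta_0}\}}{Ln}. \tag{B.1}$$

Since $0<\alpha\le(1-\beta_1)/2$, it gives $\beta_1^2\le\beta_1<\beta_2<1$.

**Proposition B.1 (Common estimate).** *Under Assumptions 1 to 3, run Algorithm 1 with $v\ge0$ and (B.1). Let $1\le\ell\le n$ and*

$$H=2+\frac{\sigma^2+v}{L\Delta_0}+\frac{\ell^2T}{n^3}.$$

*With probability at least $1-3e^{-\ell}$,*

$$\mathcal G_T\le L\Delta_0\left(\frac{112\,\mathcal EH^{3/2}}{\eta}\cdot\frac nT+33\mu H\,\frac{\ell}{n}\right). \tag{B.2}$$

*In addition, every path satisfies $\mathcal G_T\le5L\Delta_0(T/n)^3$.*

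For $v>0$, define

$$\kappa=\mu\left(1+\frac{\sigma^2+v}{L\Delta_0}+\frac{L\Delta_0}{v}\right),\qquad c_\gamma=\frac1{2^{24}d\kappa^6},\qquad C=2^{36}d\kappa^8.$$

In the source paper's notation, $\kappa=K_\star/d$ and $c_\gamma$ is the same coefficient. Its constant is $2^{50}d\kappa^9$, which exceeds $C$. The two choices of $n$ below reproduce its rules (B.6) and (B.8) exactly.

**Theorem B.1 (Parameters independent of $\delta$).** *Under Assumptions 1 to 3, let $v>0$ and use (B.1) with $\eta=c_\gamma$ and $n=\sqrt T$. For each $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal G_T\le CL\Delta_0\mathcal E\,\frac{\Lambda_\delta^4}{\sqrt T}.$$

*When $\Lambda_\delta\le\sqrt T$, with the same probability,*

$$\mathcal G_T\le\frac C2L\Delta_0\mathcal E\left(\frac{\Lambda_\delta}{\sqrt T}+\frac{\Lambda_\delta^3}{T}\right)\le CL\Delta_0\mathcal E\,\frac{\Lambda_\delta^2}{\sqrt T}.$$

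**Theorem B.2 (Parameters depending on $\delta$).** *Under Assumptions 1 to 3, let $v>0$ and $0<\delta<1$. Use (B.1) with $\eta=c_\gamma$ and $n=\sqrt{T\min\{\Lambda_\delta,T\}}$. With probability at least $1-\delta$,*

$$\mathcal G_T\le CL\Delta_0\mathcal E\min\left\{1,\sqrt{\Lambda_\delta/T}\right\}.$$

In a given dimension, the objective and oracle enter only through the upper bounds $L,\Delta_0,\sigma$. The tunings and guarantees are therefore uniform over any class sharing these bounds.

### B.3 Local control of the trajectory

#### B.3.1 Normalization and scales

Replace $f$ by $\mathbf x\mapsto(f(\sqrt{\Delta_0/L}\,\mathbf x)-f_\star)/\Delta_0$. Multiply $\mathbf x_t$ and $\gamma$ by $\sqrt{L/\Delta_0}$, and divide $g_t,M_t,\sqrt{V_t},\sqrt v,\sigma,\epsilon$ by $\sqrt{L\Delta_0}$. This preserves Algorithm 1, the rule (B.1), $H$, and $\mathcal E$, and it divides $\mathcal G_T$ by $L\Delta_0$. To prove Proposition B.1 we may therefore assume

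$$L=\Delta_0=1,\qquad f_\star=0.$$

Smoothness gives $0\le f(\mathbf x-\nabla f(\mathbf x))\le f(\mathbf x)-\frac12\|\nabla f(\mathbf x)\|^2$, so $\|\nabla f\|^2\le2f$.

Define a step size bound, a step length bound, and an error level by

$$\theta=\frac\eta n,\qquad \rho=4\theta\sqrt{\frac{d\mu}{\alpha}},\qquad R=\frac{H}{50n}.$$

Then $\gamma=\theta\min\{1,\epsilon\}$, and (B.1) gives

$$\frac n{4\mu}\le\alpha T\le\frac n4,\qquad d\mu\theta\le\frac{2^{-10}}n,\qquad \frac\theta\alpha\le\frac{2^{-8}T}{n^2},\qquad \rho^2=16\,d\mu\theta\cdot\frac\theta\alpha\le\frac{2^{-14}T}{n^3}. \tag{B.3}$$

Since $T\le n^2$ and $H\ge\max\{2,\ell^2T/n^3\}$, it follows that

$$13\theta\le\alpha,\qquad 20\,d\mu\theta H\le R,\qquad 2\rho^2\le R,\qquad 8\ell\rho\le\sqrt H. \tag{B.4}$$

#### B.3.2 The resting point

For $u\ge0$, define the effective step size

$$w(u)=\gamma(1-\beta_1)\sum_{k\ge0}\frac{\beta_1^k}{\sqrt{\beta_2^ku}+\epsilon},$$

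with $0^0=1$. Term by term, $w(u)$ is nonincreasing and $u\,w(u)$ is nondecreasing. Moreover,

$$\frac{\gamma}{\sqrt u+\epsilon}\le w(u)\le\theta,\qquad \sqrt u\,w(u)\le2\theta,\qquad \mu w(u)=\frac\gamma{\sqrt u+\epsilon}+\mu\beta_1w(\beta_2u). \tag{B.5}$$

The middle bound uses $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$ and $(1-\beta_1)/(1-\sqrt{\beta_1})\le2$. Set

$$w_t=w(V_t),\qquad \tilde w_t=w(\beta_2V_{t-1}),\qquad m_t=\mu\beta_1M_{t-1},$$

$$\mathbf y_t=\mathbf x_t-\tilde w_tm_t,\qquad z_t=\mathbf y_t-\mathbf y_{t+1}.$$

Then $\mathbf y_0=\mathbf x_0$ and $0<w_t\le\tilde w_t\le\theta$. Both $\tilde w_t$ and $\mathbf y_t$ are $\mathscr F_{t-1}$-measurable.

**Lemma B.1 (Pathwise bounds).** *On every path:*

*(a) $\|\mathbf x_t-\mathbf y_t\|\le\rho/2$ and $\|z_t\|\le\rho$.*

*(b) $z_t=w_tg_t-J_t$, where $J_t^2\le\mu g_t^2\,w_t(\tilde w_t-w_t)$.*

*(c) The sum of $\|\tilde w_t-w_t\|_1$ over any $k$ consecutive times is at most $d\theta(1+\alpha k)$.*

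*Proof.* The identity in (B.5) and the update of $\mathbf x_t$ give

$$\mathbf y_{t+1}=\mathbf x_t-w_t\,\mu M_t=\mathbf x_t-w_t(m_t+g_t). \tag{B.6}$$

By convexity, $M_t^2\le\beta_1M_{t-1}^2+g_t^2/\mu$. Since $\beta_1\le\beta_2$, induction yields $\alpha\mu M_t^2\le V_t$. Hence

$$(\mu M_t)^2\le\frac\mu\alpha V_t,\qquad m_t^2\le\frac\mu\alpha\,\beta_2V_{t-1}. \tag{B.7}$$

(a) By (B.6), (B.7), and $\sqrt u\,w(u)\le2\theta$, each coordinate of $\mathbf x_t-\mathbf y_t$ and of $\mathbf x_t-\mathbf y_{t+1}$ has absolute value at most $2\theta\sqrt{\mu/\alpha}$. Both vectors therefore have norm at most $\rho/2$.

(b) By (B.6), the decomposition holds with $J_t=(\tilde w_t-w_t)m_t$. Monotonicity of $u\,w(u)$ gives $\beta_2V_{t-1}\tilde w_t\le V_tw_t$, that is,

$$\beta_2V_{t-1}(\tilde w_t-w_t)\le\alpha g_t^2w_t.$$

Multiply by $(\mu/\alpha)(\tilde w_t-w_t)$ and use (B.7).

(c) The same monotonicity gives $\beta_2w(\beta_2u)\le w(u)$ for $u>0$, and this also holds at $u=0$. Thus $w_t\ge\beta_2\tilde w_{t+1}$, and

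$$0\le\tilde w_t-w_t\le\tilde w_t-\tilde w_{t+1}+\alpha\theta.$$

Sum over times and coordinates. □

#### B.3.3 Conditional moments

Write $h_t=\nabla f(\mathbf y_t)$. Let $\tau$ be the first $t<T$ with $f(\mathbf y_t)>H$, and let $\tau=T$ if there is none. The event $\{t<\tau\}$ belongs to $\mathscr F_{t-1}$. On it, Lemma B.1(a), $\rho\le\sqrt H/8$, and $\sigma^2\le H$ give

$$\|h_t\|^2\le2H,\qquad \mathbb E_t\|g_t\|^2\le(\sqrt{2H}+\rho)^2+\sigma^2\le4H. \tag{B.8}$$

Define the mean step size, the bias, the preconditioned energy, and a weighted norm by

$$\bar w_t=\mathbb E_tw_t,\qquad e_t=\mathbb E_tz_t-\bar w_th_t,\qquad Q_t=\sum_i\bar w_{t,i}h_{t,i}^2,\qquad \|a\|_{(t)}^2=\sum_i\frac{a_i^2}{\bar w_{t,i}}.$$

For every vector $a$, Cauchy–Schwarz and $\bar w_t\le\theta$ give

$$\langle h_t,a\rangle^2\le Q_t\|a\|_{(t)}^2,\qquad \|a\|^2\le\theta\|a\|_{(t)}^2. \tag{B.9}$$

The bias will be charged to

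$$r_t=16\mu H\|\tilde w_t-w_t\|_1+\theta\rho^2\quad(t<\tau),\qquad r_t=0\quad(t\ge\tau).$$

By Lemma B.1(c) and (B.4), every path satisfies, for all $t$ and $k$,

$$\sum_{s=t}^{t+k-1}r_s\le\frac45R(1+\alpha k)+\frac{\alpha kR}{26}\le R(1+\alpha k). \tag{B.10}$$

**Lemma B.2 (Second moment and bias).** *On $\{t<\tau\}$,*

$$\mathbb E_t\|z_t\|_{(t)}^2\le R,\qquad \|e_t\|_{(t)}^2\le\mathbb E_tr_t.$$

*Proof.* Work in one coordinate and omit its index. Since $\mu\ge1$, we have $(a-J_t)^2\le2\mu(a^2+J_t^2/\mu)$ for all real $a$. Take $a=w_tg_t$ and then $a=(w_t-\bar w_t)g_t$. Lemma B.1(b) gives

$$z_t^2\le2\mu g_t^2w_t\tilde w_t,\qquad (z_t-\bar w_tg_t)^2\le2\mu g_t^2\big[(w_t-\bar w_t)^2+w_t(\tilde w_t-w_t)\big]. \tag{B.11}$$

Let $S=\mathbb E_tg_t^2$. We have $w_t=\varphi(g_t^2)$ for the nonincreasing function $\varphi(u)=w(\beta_2V_{t-1}+\alpha u)$. Taking $\mathbb E_t$ in $(g_t^2-S)(\varphi(g_t^2)-\varphi(S))\le0$ shows that $\mathbb E_t[g_t^2w_t]\le S\bar w_t$. The first bound in (B.11) therefore gives $\mathbb E_tz_t^2/\bar w_t\le2\mu\theta S$. Summing over coordinates yields $\mathbb E_t\|z_t\|_{(t)}^2\le8\mu\theta H\le R$.

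In the bracket in (B.11) the terms $w_t^2$ cancel, so its conditional mean is $\bar w_t(\tilde w_t-\bar w_t)$. Take square roots in the second bound and apply conditional Cauchy–Schwarz:

$$\big(\mathbb E_t[z_t-\bar w_tg_t]\big)^2\le2\mu S\,\bar w_t(\tilde w_t-\bar w_t).$$

Divide by $\bar w_t$, use $S\le4H$, and sum over coordinates to obtain

$$\|\mathbb E_tz_t-\bar w_t\nabla f(\mathbf x_t)\|_{(t)}^2\le8\mu H\,\mathbb E_t\|\tilde w_t-w_t\|_1.$$

Lemma B.1(a) also gives $\|\bar w_t(\nabla f(\mathbf x_t)-h_t)\|_{(t)}^2\le\theta\rho^2/4$. These two vectors sum to $e_t$, and twice the sum of the two bounds is at most $\mathbb E_tr_t$. □

#### B.3.4 Stopped descent

**Lemma B.3 (Height and preconditioned energy).** *With probability at least $1-e^{-\ell}$, we have $\tau=T$ and $\sum_{t<T}Q_t\le4H$.*

*Proof.* On $\{t<\tau\}$, put

$$\zeta_t=-\langle h_t,z_t\rangle+\tfrac12\|z_t\|^2-r_t.$$

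Smoothness gives $f(\mathbf y_{t+1})-f(\mathbf y_t)\le\zeta_t+r_t$. By (B.9) and Lemma B.2,

$$\mathbb E_t\langle h_t,z_t\rangle=Q_t+\langle h_t,e_t\rangle\ge\tfrac12Q_t-\tfrac12\mathbb E_tr_t,$$

$$\mathbb E_t\langle h_t,z_t\rangle^2\le RQ_t,\qquad \mathbb E_t\|z_t\|^2\le\theta R.$$

Also $\|z_t\|^2\le\rho^2\le R$, and $r_t\le2R$ by (B.10). Therefore

$$\mathbb E_t\zeta_t\le-\tfrac12Q_t-\tfrac12\mathbb E_tr_t+\tfrac12\theta R,\qquad \mathbb E_t\zeta_t^2\le3R\big(Q_t+\theta R+2\mathbb E_tr_t\big).$$

Take $\lambda=4\ell/H$. Since $\ell\le n$, we have $3\lambda R\le1/4$, and so

$$\mathbb E_t\zeta_t+\lambda\mathbb E_t\zeta_t^2\le-\tfrac14Q_t+\theta R.$$

By (B.4), $\zeta_t\le\sqrt{2H}\rho+\rho^2/2\le2\sqrt H\rho\le1/\lambda$. The inequalities $e^u\le1+u+u^2$ for $u\le1$ and $1+u\le e^u$ now give

$$\mathbb E_t\exp\big(\lambda(\zeta_t+\tfrac14Q_t-\theta R)\big)\le1\qquad\text{on }\{t<\tau\}.$$

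Thus $\exp\big(\lambda\sum_{t<\tau}(\zeta_t+\frac14Q_t-\theta R)\big)$ has mean at most one. By Markov's inequality, the sum in the exponent is at most $\ell/\lambda=H/4$ with probability at least $1-e^{-\ell}$. On that event, (B.10) gives

$$f(\mathbf y_\tau)+\frac14\sum_{t<\tau}Q_t\le1+R(1+\alpha T+\theta T)+\frac H4\le\frac H2+\frac H{25}+\frac H4<H,$$

where we used $H\ge2$ and $1+\alpha T+\theta T\le2n$. Hence $f(\mathbf y_\tau)<H$, which forces $\tau=T$. The energy bound follows from $f\ge0$. □

### B.4 Conversion to ordinary squared gradients

Let $X_t=\|h_t\|^2$ for $t<\tau$ and $X_t=0$ for $t\ge\tau$. Define the forecast

$$Y_t=\alpha\,\mathbb E_t\sum_{k\ge0}\beta_2^kX_{t+k}.$$

By (B.8) and the tower property,

$$0\le Y_t\le2H,\qquad Y_t=\alpha X_t+\beta_2\mathbb E_tY_{t+1}. \tag{B.12}$$

**Lemma B.4 (Forecast bound).** *Almost surely, $Y_{t+1}\le6(X_t+3R)$ for all $t\ge0$.*

*Proof.* Fix $t$. For $s\ge t$, put $a_s=\mathbf y_{s\wedge\tau}-\mathbf y_{t\wedge\tau}$, and let

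$$D=\alpha\,\mathbb E_t\sum_{k\ge0}\beta_2^k\|a_{t+k}\|^2.$$

This is finite because $\|a_s\|\le T\rho$. Smoothness gives $X_s\le2X_t+2\|a_s\|^2$, so

$$Y_t\le2X_t+2D. \tag{B.13}$$

On $\{s<\tau\}$ we have $a_{s+1}=a_s-z_s$. There, (B.9) and Lemma B.2 give

$$\|\mathbb E_sz_s\|^2=\|\bar w_sh_s+e_s\|^2\le2\theta^2X_s+2\theta\,\mathbb E_sr_s,\qquad \mathbb E_s\|z_s\|^2\le\theta R.$$

Expand the square and use $2|\langle a_s,\mathbb E_sz_s\rangle|\le\theta\|a_s\|^2+\|\mathbb E_sz_s\|^2/\theta$ to get

$$\mathbb E_s\|a_{s+1}\|^2\le(1+\theta)\|a_s\|^2+2\theta X_s+2\mathbb E_sr_s+\theta R. \tag{B.14}$$

This also holds on $\{s\ge\tau\}$, where $a_{s+1}=a_s$. By (B.10),

$$\sum_{k\ge0}\beta_2^kr_{t+k}=\sum_{j\ge1}\alpha\beta_2^{j-1}\sum_{k<j}r_{t+k}\le R\sum_{j\ge1}\alpha\beta_2^{j-1}(1+\alpha j)=2R.$$

Multiply (B.14) by $\alpha\beta_2^{s-t+1}$, apply $\mathbb E_t$, and sum over $s\ge t$. Since $a_t=0$ and $\beta_2(1+\theta)\le1-\alpha+\theta$, the result is

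$$(\alpha-\theta)D\le2\theta Y_t+(4\alpha+\theta)R.$$

With $13\theta\le\alpha$, this gives $D\le Y_t/6+5R$. Then (B.13) gives $Y_t\le3X_t+15R$. Apply this bound at time $t+1$ and use $X_{t+1}\le2X_t+2\rho^2\le2X_t+R$. □

**Lemma B.5 (Conversion).** *With probability at least $1-2e^{-\ell}$,*

$$\sum_{t<\tau}X_t\le\frac{2(7\sqrt H+\epsilon)}{\gamma}\sum_{t<\tau}Q_t+3RT+\frac{4H\ell}{\alpha}.$$

*Proof.* Define a scalar accumulator and a potential by

$$U_0=1,\qquad U_{t+1}=\beta_2U_t+\frac{\alpha\|g_t\|^2}{49H},\qquad Z_t=1+\frac{U_tY_t}{2H}.$$

Both $U_t$ and $Z_t$ are $\mathscr F_{t-1}$-measurable, and $1\le Z_t\le1+U_t$. On $\{t<\tau\}$, (B.12), Lemma B.4, and (B.8) give

$$\begin{aligned}\mathbb E_t[U_{t+1}Y_{t+1}]&=U_t(Y_t-\alpha X_t)+\frac{\alpha}{49H}\mathbb E_t\big[\|g_t\|^2Y_{t+1}\big]\\&\le U_tY_t-\alpha U_tX_t+\frac\alpha2(X_t+3R).\end{aligned}$$

Use $Z_t\le1+U_t$ in the negative term and $Z_t\ge1$ in the last term. This yields

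$$\mathbb E_tZ_{t+1}\le Z_t\Big(1-\frac{\alpha b_t}{2H}\Big)\le Z_t\,e^{-\alpha b_t/(2H)},\qquad b_t=\frac{U_tX_t}{1+U_t}-\frac{X_t+3R}{2}.$$

Since $b_t$ is $\mathscr F_{t-1}$-measurable, the process $Z_{t\wedge\tau}\exp\big(\frac\alpha{2H}\sum_{s<t\wedge\tau}b_s\big)$ is a nonnegative supermartingale. It starts at $Z_0\le2$, and $Z_\tau\ge1$. Markov's inequality at time $T$ therefore gives $\sum_{t<\tau}b_t\le2H\ell/\alpha$ with probability at least $1-2e^{-\ell}$. As $2b_t=X_t-2X_t/(1+U_t)-3R$, on this event

$$\sum_{t<\tau}X_t\le2\sum_{t<\tau}\frac{X_t}{1+U_t}+3RT+\frac{4H\ell}\alpha.$$

It remains to compare $X_t/(1+U_t)$ with $Q_t$. Since $v\le H$, induction gives $V_{t-1,i}\le49HU_t$. Hence $\mathbb E_tV_{t,i}\le49H(1+U_t)$ on $\{t<\tau\}$. By (B.5) and Jensen's inequality for the convex function $u\mapsto1/(\sqrt u+\epsilon)$,

$$\bar w_{t,i}\ge\frac{\gamma}{\sqrt{\mathbb E_tV_{t,i}}+\epsilon}\ge\frac{\gamma}{(7\sqrt H+\epsilon)(1+U_t)}.$$

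Thus $X_t/(1+U_t)\le(7\sqrt H+\epsilon)Q_t/\gamma$. □

### B.5 Completion of the two guarantees

*Proof of Proposition B.1.* The events of Lemmas B.3 and B.5 occur together with probability at least $1-3e^{-\ell}$. On their intersection $\tau=T$, and Lemma B.1(a) gives $\|\nabla f(\mathbf x_t)\|^2\le2X_t+R$ for $t<T$. Therefore

$$\mathcal G_T\le\frac{16H(7\sqrt H+\epsilon)}{\gamma T}+7R+\frac{8H\ell}{\alpha T}.$$

We have $\gamma=\eta\min\{1,\epsilon\}/n$ and $(7\sqrt H+\epsilon)/\min\{1,\epsilon\}\le7\sqrt H\,\mathcal E$. Also $7R\le H/n$, and $\alpha T\ge n/(4\mu)$ by (B.3). These bounds give (B.2).

For the pathwise claim, Lemma B.1(a) gives $\|\mathbf x_t-\mathbf x_0\|\le T\rho$ for $t<T$. Since $\|\nabla f(\mathbf x_0)\|^2\le2$, (B.3) yields

$$\|\nabla f(\mathbf x_t)\|^2\le4+2T^2\rho^2\le5(T/n)^3.\qquad\square$$

*Proof of Theorems B.1 and B.2.* Write $\Lambda=\Lambda_\delta$, so that $\Lambda>4$ and $3e^{-\Lambda}\le\delta$. Both choices of $n$ lie in $[\sqrt T,T]$, and $\eta=c_\gamma$ is admissible because $\kappa\ge\mu\ge1$.

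Whenever $\Lambda\le n$, apply Proposition B.1 with $\ell=\Lambda$. Put $p=1+\Lambda^2T/n^3$, so that $H\le\kappa+p\le2\kappa p$. Since $112\cdot2^{3/2}\le2^9$, with probability at least $1-\delta$,

$$\mathcal G_T\le\frac C8\,L\Delta_0\mathcal E\;p\left(\sqrt p\,\frac nT+\frac\Lambda n\right). \tag{B.15}$$

For Theorem B.1, $n=\sqrt T$. If $\Lambda\le\sqrt T$, then $p=1+\Lambda^2/\sqrt T\le1+\Lambda\le\Lambda^2$. Hence

$$p\left(\sqrt p\,\frac nT+\frac\Lambda n\right)\le\frac{2p\Lambda}{\sqrt T}=2\left(\frac\Lambda{\sqrt T}+\frac{\Lambda^3}{T}\right)\le\frac{4\Lambda^2}{\sqrt T},$$

and (B.15) gives all the stated bounds in this range. If $\Lambda>\sqrt T$, the pathwise estimate gives $\mathcal G_T\le5L\Delta_0T^{3/2}\le5L\Delta_0\Lambda^4/\sqrt T$.

For Theorem B.2, first suppose $\Lambda\le T$. Then

$$n=\sqrt{T\Lambda}\ge\Lambda,\qquad \frac nT=\frac\Lambda n=\sqrt{\frac\Lambda T},\qquad p=1+\sqrt{\frac\Lambda T}\le2.$$

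Since $2(\sqrt2+1)<8$, (B.15) gives $\mathcal G_T\le CL\Delta_0\mathcal E\sqrt{\Lambda/T}$. If $\Lambda>T$, then $n=T$, and the pathwise estimate gives $\mathcal G_T\le5L\Delta_0\le CL\Delta_0\mathcal E$. □
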